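# The Size of Separating Automata for Concave Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kopczyński's prefix independent concave objectives are positionally determined and closed under disjunctions. We ask whether they also have small separating automata. They do if they are *cycle determined*, meaning that every finite graph with a losing path has a periodic losing path. Over a fixed set of $k\ge2$ colours, every such objective has separating automata of size $O(n^{k^2})$ for graphs of size $n$, and for $k\ge3$ the exponent cannot be lowered below $(k-1)^2$. Without cycle determination the answer is negative: some concave objective over four colours requires size $2^{\Omega(n^{1/3})}$. We also settle the case of disjunctions of a fixed number $d\ge2$ of mean payoff objectives with the supremum limit. For weights bounded by $N$, and $n$ at least a large enough multiple of $\log(2N)$, the smallest separating automata have size $\Theta((nN)^{d^2})$.

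## 1 Introduction

Separating automata originate in the account given by Bojańczyk and Czerwiński [BC18] of the quasipolynomial solution of parity games. Such an automaton accepts the plays of all positional winning strategies in games of size $n$ and rejects all losing plays, so it turns a game into a safety game. The size of these automata has been studied for parity objectives [CDF+19] and for mean payoff objectives [FGO20].

Anand, Fijalkow, Goubault-Larrecq, Leroux, and Ohlmann [AFG+21] took the step to combinations. They assemble automata for atomic objectives, used as black boxes, into automata for two kinds of disjunctions: parity with mean payoff, and several mean payoff objectives with the infimum limit. Each kind has its own construction, and they point out that the second one does not work for the supremum limit.

For positional determinacy there is no need to treat disjunctions one at a time. Kopczyński [Kop06] proved it for all *concave* objectives, which are the prefix independent objectives for which interleaving two losing plays gives a losing play. This class is closed under disjunctions, and it contains parity objectives and mean payoff objectives with the supremum limit. The question we address is whether the same property controls the automata: *do concave objectives have separating automata of polynomial size?*

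For a fixed finite set of colours, the answer depends on whether the objective is *cycle determined*, that is, whether every finite graph with a losing path has a periodic losing path. Finite disjunctions of the objectives just mentioned are cycle determined, even with real weights.

* Every cycle determined concave objective over $k\ge2$ colours has separating automata of size $O_k(n^{k^2})$ (Theorem 9). For $k\ge3$, one of them requires $\Omega_k(n^{(k-1)^2})$ (Corollary 17). If losing cycles can be found in polynomial time, then so can the winner of a game (Theorem 12).
* For the disjunction of $d\ge2$ mean payoff objectives with the supremum limit and weights in $[-N,N]$, the optimal size is $\Theta_d((nN)^{d^2})$, provided that $n\ge c_d\log(2N)$ for a suitable constant $c_d$ (Theorem 13).
* Some concave objective over four colours requires size $2^{\Omega(n^{1/3})}$ and has NP-hard games (Theorem 18). Concavity cannot be weakened to positional determinacy either (Proposition 20).

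The second result marks a limit of the black box method. The two variants of mean payoff have the same separating automata, of size $O(nN)$. Yet a disjunction of $d$ copies costs $O(d\cdot nN\log n)$ for one variant [AFG+21], and for the other it costs much more than the product of the $d$ sizes.

Section 2 gives the definitions. Section 3 builds automata for graphs whose cycles avoid a convex cone, and Section 4 reduces concave objectives to cones. The lower bounds are in Sections 5 and 6. Earlier work is discussed in Subsections 4.2 and 5.2.

## 2 Preliminaries

Intervals $[i,j]$ consist of integers, $\|\cdot\|$ is the maximum norm, and logarithms are in base 2. Subscripts in $O_d,\Omega_d,\Theta_d$ list the parameters on which the constants depend. The set $C$ of colours is finite.

### 2.1 Graphs

**Graphs and objectives.** A graph has a finite set of vertices, whose cardinality is its size, and edges $(v,c,v')$ labelled by colours. A *cycle* is a non-empty path from a vertex to itself. It need not be simple. A *component* is a maximal strongly connected subgraph.

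An objective is a set $\Omega\subseteq C^\omega$, and the words outside $\Omega$ are *losing*. A graph *satisfies* $\Omega$ if none of its infinite paths is labelled by a losing word. A cycle labelled $u$ is losing if $u^\omega$ is. The objective is *prefix independent* if adding or removing a finite prefix does not affect membership. It is *cycle determined* if every graph without a losing cycle satisfies it.

**Separating automata.** An automaton $\mathcal A=(Q,q_0,\delta)$ is deterministic and has a partial transition function. It accepts the infinite words on which its run is defined. We also view it as a graph. It is *$(n,\Omega)$-separating* if it accepts only words of $\Omega$, and accepts the label of every infinite path of every graph of size at most $n$ satisfying $\Omega$.

In lower bounds we assume that all states are reachable. For prefix independent $\Omega$, the graph $\mathcal A$ then satisfies $\Omega$.

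### 2.2 Games

A game $\mathcal G$ is played on a graph without sinks whose vertices are divided between Eve and Adam. The owner of the current vertex picks the next edge, and Eve wins if the resulting word is in $\Omega$. A strategy is *positional* if it depends only on the current vertex, and has *finite memory* if it is implemented by a finite automaton reading the edges played. For a positional strategy $\sigma$ of Eve, $\mathcal G[\sigma,v_0]$ is the graph of vertices and edges reachable from $v_0$ under $\sigma$. The objective is *positionally determined* if Eve wins positionally whenever she wins.

In the chained game $\mathcal G\triangleright\mathcal A$, the automaton reads the colours of the play and Eve loses if a transition is undefined. This is a safety game, solvable in time $O(m|\mathcal A|)$ when $\mathcal G$ has $m$ edges.

### 2.3 Concavity and universal sequences

A word is a *shuffle* of the infinite words $w_1,\dots,w_s$ if its positions can be partitioned into $s$ subsequences spelling $w_1,\dots,w_s$. An objective is *concave* if it is prefix independent and every shuffle of two losing words is losing. The same then holds for any finite number of losing words. A disjunction of concave objectives is clearly concave.

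**Theorem 1** ([Kop06]). *Concave objectives are positionally determined.*

Our main examples are finite disjunctions of objectives of two kinds:

* parity: for some map $C\to\mathbb N$, the largest value seen infinitely often is even;
* mean payoff with the supremum limit: for some map $C\to\mathbb R$, the averages of the prefixes have $\limsup\ge0$.

Both kinds are concave. For the second, losing means that the sum of the first $t$ weights is at most $-\varepsilon t+O(1)$ for some $\varepsilon>0$, which shuffles preserve. Their finite disjunctions are cycle determined. Indeed, along a losing path all sums tend to $-\infty$. A late and long enough factor between two visits to the same vertex therefore has negative sums and contains exactly the recurring colours, so it is a losing cycle.

Finally, let $u_0$ be the empty sequence, and let $u_n$ be the concatenation of $u_{\lfloor n/2\rfloor}$, $(n)$, and $u_{n-1-\lfloor n/2\rfloor}$. It has $n$ entries, all in $[1,n]$.

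**Lemma 2** ([AFG+21]). *If $n_1,\dots,n_p$ are positive integers with sum at most $n$, there is a strictly increasing $f:[1,p]\to[1,n]$ with $n_a\le u_n(f(a))$ for all $a$.*

For $d\ge2$ we have $n^d+2\cdot2(n/2)^d\le2n^d$, so by induction
$$\sum_{i=1}^n u_n(i)^d\le 2n^d.\tag{1}$$

## 3 Graphs avoiding a cone

In this section the colours are the vectors of $[-N,N]^d$. The *weight* $\mathrm{wt}(\pi)$ of a finite path or word is the sum of its colours. A *cone* is a subset $K$ of $\mathbb Q^d\setminus\{0\}$ closed under addition and under multiplication by positive rationals. We do not assume it to be open, closed, or finitely generated. A graph *avoids* $K$ if no cycle has its weight in $K$.

**Theorem 3.** *Let $d\ge2$, let $n,N\ge1$, and let $K$ be a cone. There is an automaton of size $O_d((nN)^{d^2})$ which avoids $K$ and accepts the label of every infinite path of every graph of size at most $n$ avoiding $K$.*

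The states will be lexicographically ordered tuples. They record a sequence of hyperplanes separating cycles from $K$, together with a counter and an index for each hyperplane.

### 3.1 Flags and ordered automata

A *positive combination* of a finite set $Z$ of vectors is a sum $\sum_{z\in Z}t_zz$ in which *all* the $t_z$ are positive rationals. The empty sum is $0$.

**Lemma 4.** *Let $G$ be a strongly connected graph avoiding $K$, and let $Z$ be the set of weights of its simple cycles. No positive combination of $Z$ is in $K$.*

*Proof.* We may assume $Z\ne\emptyset$. Up to scaling, a positive combination is the weight of a multiset of simple cycles which contains each simple cycle at least once. Every edge of $G$ lies on a simple cycle, so these cycles form a strongly connected multigraph in which in-degrees equal out-degrees. An Euler tour is a cycle of $G$ with that weight. ∎

Let $\lambda_1,\dots,\lambda_j$ be real linear forms on $\mathbb R^d$, with $j\ge0$. Set $V_0=\mathbb R^d$ and $V_l=V_{l-1}\cap\ker\lambda_l$. The sequence is a *flag* if for every $l\in[1,j]$:

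* $K\cap V_{l-1}$ is non-empty and $\lambda_l$ is non-positive on it;
* $\lambda_l$ is not identically zero on $V_{l-1}$.

Its *kernel* is $V_j$, and it is *complete* if $K\cap V_j=\emptyset$. Flags have length at most $d$, those of length $d$ are complete, and a complete flag has no proper extension.

**Lemma 5.** *Consider an incomplete flag with kernel $V$, and a finite set $Z\subseteq V\cap\mathbb Z^d$ with no positive combination in $K$. The flag can be extended by a form which is non-negative on $Z$.*

*Proof.* Let $P$ be the set of sums $\sum_{z\in Z}t_zz$ with all $t_z$ positive reals. Let $P'$ be the set of non-empty finite sums $\sum s_iy_i$ with $y_i\in K\cap V$ and $s_i$ positive reals. Both are non-empty convex subsets of $V$.

They are disjoint. An equality $\sum t_zz=\sum s_iy_i$ is a rational linear system in the coefficients, so a positive real solution would yield a positive rational one, and hence a positive combination of $Z$ in $K$.

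Some non-zero form $\lambda$ on $V$ therefore satisfies $\inf_P\lambda\ge\sup_{P'}\lambda$. The origin is in the closure of both sets, so $\lambda\ge0$ on $P$ and $\lambda\le0$ on $P'$. The closure of $P$ contains $Z$. Any extension of $\lambda$ to $\mathbb R^d$ is as required. ∎

Taking $Z=\emptyset$ shows that every flag extends to a complete one.

An *address* is a sequence $\alpha=(i_1,\lambda_1,\dots,i_j,\lambda_j)$ in which the *indices* $i_l$ belong to $[1,n+1]$ and the forms constitute a flag. It inherits length, kernel, and completeness from the flag. A complete address and a vector $x\in\mathbb Z^d$ define a *point*
$$[\alpha,x]=\big(i_1,\lambda_1,\lambda_1(x),\ \dots,\ i_j,\lambda_j,\lambda_j(x)\big).$$
We fix any total order on forms and compare points lexicographically. No point is a proper prefix of another. Vectors act on points by $[\alpha,x]+w=[\alpha,x+w]$, and
$$p\le p'\ \Longrightarrow\ p+w\le p'+w,\qquad\qquad p+z<p\quad\text{for } z\in K\cap\mathbb Z^d.\tag{2}$$
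The first property holds because two values $\lambda_l(x)$ are compared only when the forms preceding them agree. The second holds because, in a complete flag, some form does not vanish on $z$, and the first such form is negative on $z$.

A finite non-empty set $U$ of points defines an automaton $\mathcal A_U$ with states $U$, initial state $\max U$, and
$$\delta(q,w)=\max\{q'\in U: q'\le q+w\},$$
undefined if this set is empty. A *morphism* from a graph to $U$ is a map $\varphi$ from vertices to $U$ with $\varphi(v')\le\varphi(v)+w$ for every edge $(v,w,v')$.

**Lemma 6.** *If $G$ has a morphism to $U$, then $G$ avoids $K$ and $\mathcal A_U$ accepts the labels of its infinite paths. In particular $\mathcal A_U$ avoids $K$.*

*Proof.* A cycle of weight $z$ at $v$ gives $\varphi(v)\le\varphi(v)+z$, so $z\notin K$ by (2). Along a path $v_0w_0v_1\dots$, induction shows that after $t$ letters the state is defined and is at least $\varphi(v_t)$. Finally, the identity is a morphism from $\mathcal A_U$ to $U$. ∎

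### 3.2 Separating automata for cones

Write $B_b=[-bN,bN]^d$. For an incomplete address $\beta$ with kernel $V$, consider the forms which extend its flag. Each of them assigns a sign in $\{-,0,+\}$ to every vector of $V\cap B_b$. Let $\Lambda(\beta,b)$ contain exactly one such form for each assignment that occurs.

We select a finite set of addresses called *nodes*, each with a *budget*.

* The empty address is a node with budget $n$.
* Let $\beta$ be an incomplete node with kernel $V$ and budget $b$. Let $i\in[1,b]$ and $b'=u_b(i)$. If $V\cap B_{b'}\ne\{0\}$, then $(\beta,i,\lambda)$ is a node with budget $b'$ for every $\lambda\in\Lambda(\beta,b')$.

The condition $V\cap B_{b'}\neq\{0\}$ makes nodes with small budgets rare, and is the reason the final bound is tight.

For each node $\beta$, fix a complete address $\beta^+$ extending $\beta$ in which all added indices equal $n+1$. The states of our automaton are
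$$U=\{[\beta^+,y]:\ \beta\text{ a node},\ y\in\mathbb Z^d,\ \|y\|\le2dnN\}.$$

**Lemma 7.** *Every graph of size at most $n$ avoiding $K$ has a morphism to $U$.*

*Proof.* We prove the following by downward induction on $j$.

> Let $\beta$ be a node of length $j$, budget $b$, and kernel $V$. Let $G$ avoid $K$ and have size at most $b$. Suppose that its vertices carry vectors $x(v)\in\mathbb Z^d$ of norm at most $X$, with $x(v)+w-x(v')\in V$ for every edge $(v,w,v')$. Then $G$ has a morphism of the form $\varphi(v)=[\gamma(v)^+,y(v)]$, where $\gamma(v)$ is a node extending $\beta$, $y(v)-x(v)\in V$, and $\|y(v)\|\le X+2(d-j)nN$.

The lemma is the case of the empty address with $x=0$. If $\beta$ is complete, $\varphi(v)=[\beta,x(v)]$ works. So assume that it is not, which implies $j<d$.

All cycles of $G$ have their weight in $V$. Call a component, and each of its vertices, *active* if it contains a cycle of non-zero weight. Number the active components $G_1,\dots,G_p$ so that $a'\le a$ whenever $G_{a'}$ is reachable from $G_a$. Lemma 2 gives a strictly increasing $f$ such that $G_a$ has size at most $b_a=u_b(f(a))$.

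*Active vertices.* The weights of the simple cycles of $G_a$ lie in $V\cap B_{b_a}$, and one of them is non-zero. By Lemmas 4 and 5, some $\mu_a\in\Lambda(\beta,b_a)$ is non-negative on all of them. Thus $\beta_a=(\beta,f(a),\mu_a)$ is a node.

For $v$ in $G_a$, consider the vectors $x(s)+\mathrm{wt}(\pi)$, where $\pi$ is a possibly empty path in $G_a$ from some vertex $s$ to $v$. Let $x_a(v)$ be one which minimises $\mu_a$. Since $\mu_a$ is non-negative on cycles, the minimum exists and we can choose $\pi$ simple. Then $\|x_a(v)\|\le X+nN$ and $x_a(v)-x(v)\in V$. Moreover, every edge $(v,w,v')$ of $G_a$ satisfies
$$\mu_a(x_a(v'))\le\mu_a(x_a(v)+w).\tag{3}$$
Keep only the edges for which (3) is an equality, and apply the induction hypothesis to this subgraph with $\beta_a$ and $x_a$. This defines $\varphi$ on $G_a$, with $\|y(v)\|\le X+(2(d-j)-1)nN$ and $\mu_a(y(v))=\mu_a(x_a(v))$.

*Inactive vertices.* Set $\psi(s)=\varphi(s)$ if $s$ is active, and $\psi(s)=[\beta^+,x(s)]$ otherwise. A *candidate* for an inactive vertex $v$ is a point $\psi(s)+\mathrm{wt}(\pi)$, where $\pi$ is a possibly empty path from $s$ to $v$ whose vertices after the first are all inactive. The cycles of such a path have weight zero, so simple paths yield all candidates. Let $\varphi(v)$ be the least candidate. It has the required form, and its vector has norm at most $X+2(d-j)nN$.

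*Edges.* Let $(v,w,v')$ be an edge. Since $y(v)+w-y(v')\in V$, the points $\varphi(v)+w$ and $\varphi(v')$ agree on their first $3j$ entries. There are three cases.

* The vertex $v'$ is inactive. Then $\varphi(v)+w$ is a candidate for $v'$, so it is at least $\varphi(v')$.
* Both vertices are in the same $G_a$. If (3) is an equality, the induction hypothesis applies. Otherwise both points continue with $f(a),\mu_a$, and the next entry is strictly larger in $\varphi(v)+w$.
* The vertex $v'$ is in $G_{a'}$ and $v$ is not. The next entry of $\varphi(v')$ is $f(a')$. That of $\varphi(v)+w$ is either $n+1$, or $f(a)$ for a component $G_a$ from which $v$ is reachable. In the latter case $a\ge a'$, and $a\neq a'$ because $v$ is not in $G_{a'}$. Either way the entry exceeds $f(a')$.

Hence $\varphi$ is a morphism. ∎

It remains to count the nodes. Let $S_1\supseteq\dots\supseteq S_j$ be subsets of a real vector space of dimension $r\ge1$, each of size at most $M\ge1$. The *signature* of an arbitrary sequence of forms $(\lambda_1,\dots,\lambda_j)$ lists, for each $l$, the sign of $\lambda_l$ on every vector of $S_l$ on which $\lambda_1,\dots,\lambda_{l-1}$ vanish. It is *full* if for $l=j$ these vectors include a non-zero one.

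**Lemma 8.** *There are $O_{r,j}(M^{r-1})$ signatures. If $r\ge2$, there are $O_{r,j}(|S_j|\,M^{r-2})$ full signatures.*

*Proof.* We use induction on $r$. For $r=1$ there are at most $3^j$ signatures.

Let $r\ge2$ and take a sequence with a full signature. Let $T$ be the set of non-zero vectors of $S_j$ on which $\lambda_1,\dots,\lambda_{j-1}$ vanish. There are $z\in T$ and a form $\mu$ with $\mu(z)=0$ which has the same sign as $\lambda_j$ on $T\setminus\mathbb Rz$. Indeed, if $\lambda_j$ vanishes somewhere on $T$, take $\mu=\lambda_j$. Otherwise $\lambda_j$ lies in an open cell of the arrangement of the hyperplanes $\{\mu:\mu(z)=0\}$ for $z\in T$, and we take $\mu$ in the relative interior of a facet of that cell.

The forms $\lambda_1,\dots,\lambda_{j-1},\mu$ pass to the quotient by $\mathbb Rz$. The original signature is determined by $z$, the sign of $\lambda_j(z)$, and the signature of these forms for the images of the sets $S_l$. By induction there are $3|S_j|\cdot O_{r,j}(M^{r-2})$ possibilities.

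The first bound follows, since every signature is determined by its longest full prefix, possibly empty. ∎

We can now prove Theorem 3. By Lemmas 6 and 7, only the size of $U$ remains to be checked.

Fix $j\in[1,d]$ and indices $i_1,\dots,i_j$. They determine budgets $b_1\ge\dots\ge b_j$. Two distinct nodes with these indices have distinct signatures for $B_{b_1}\supseteq\dots\supseteq B_{b_j}$, because at their first difference they use two members of the same set $\Lambda(\beta,b_l)$. These signatures are full by the definition of nodes. By Lemma 8 there are $O_d\big((b_jN)^d(nN)^{d(d-2)}\big)$ such nodes.

Applying (1) $j$ times, the sum of $b_j^d$ over all choices of indices is at most $2^jn^d$. There are thus $O_d((nN)^{d(d-1)})$ nodes. Each contributes at most $(4dnN+1)^d$ points, so $|U|=O_d((nN)^{d^2})$. ∎

## 4 Concave objectives

Let $C$ have $k\ge2$ colours, which we identify with the unit vectors of $\mathbb Z^k$. The weight of a word is then its Parikh vector, which counts the occurrences of each colour.

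### 4.1 Separating automata for concave objectives

**Theorem 9.** *Every cycle determined concave objective $\Omega$ over $k\ge2$ colours has an $(n,\Omega)$-separating automaton of size $O_k(n^{k^2})$.*

The link with Section 3 is that, on periodic words, a concave objective cannot see the order of the letters.

**Lemma 10.** *For every concave $\Omega$ there is a cone $K_\Omega\subseteq\mathbb Q^k$ such that, for all $u\in C^+$, the word $u^\omega$ is losing if and only if $\mathrm{wt}(u)\in K_\Omega$.*

*Proof.* Let $K_\Omega$ consist of the positive rational multiples of the vectors $\mathrm{wt}(u)$ with $u^\omega$ losing. It is a cone, because $(u^av^b)^\omega$ is a shuffle of $u^\omega$ and $v^\omega$ for all $a,b\ge1$.

Suppose that $u^\omega$ is losing and that $\mathrm{wt}(v)$ is a positive multiple of $\mathrm{wt}(u)$. We must show that $v^\omega$ is losing. Taking powers, we may assume the weights equal. Then $u=c_0\cdots c_{\ell-1}$ and $v=c_{\rho(0)}\cdots c_{\rho(\ell-1)}$ for a permutation $\rho$.

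Place one token on each vertex of a cycle labelled $u$. In one round, the tokens which start the round at positions $\rho(0),\dots,\rho(\ell-1)$ each advance by one edge, in this order. The colours traversed spell $v$, and afterwards there is again one token on each vertex. Over infinitely many rounds each token reads a suffix of $u^\omega$. Hence $v^\omega$ is a shuffle of $\ell$ losing words. ∎

If $\Omega$ is also cycle determined, a graph satisfies $\Omega$ if and only if it avoids $K_\Omega$. Theorem 9 follows from Theorem 3 with $d=k$ and $N=1$, after restricting the automaton to the letters of $C$. ∎

### 4.2 The complexity of solving concave games using separating automata

Without cycle determination, the automaton for $K_\Omega$ still decides whether Adam wins with finite memory. The next lemma is Kopczyński's proof of Theorem 1, keeping track of Adam's memory.

**Lemma 11.** *In a game $\mathcal G$ with a concave objective, exactly one of the following holds: (a) Eve has a positional strategy $\sigma$ such that $\mathcal G[\sigma,v_0]$ has no losing cycle; (b) Adam has a finite memory winning strategy from $v_0$.*

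*Proof.* The two are incompatible, since the play of two such strategies eventually repeats a cycle of $\mathcal G[\sigma,v_0]$.

We show that one holds by induction on the number of edges. If Eve has no choices and (a) fails, Adam reaches a losing cycle and repeats it. Otherwise, split the edges leaving some vertex $v$ of Eve into two non-empty sets, giving games $\mathcal G_1$ and $\mathcal G_2$. If (a) holds in either of them, it holds in $\mathcal G$. If not, Adam has finite memory winning strategies $\tau_1,\tau_2$ in them. If one of these prevents any visit to $v$, it wins in $\mathcal G$.

In the remaining case, prefix independence gives finite memory winning strategies $\tau_1',\tau_2'$ from $v$. Adam follows $\tau_1$ until $v$ is reached. From then on each excursion from $v$ belongs to $\mathcal G_1$ or $\mathcal G_2$ according to its first edge, and he follows $\tau_i'$ on the concatenation of the excursions in $\mathcal G_i$. The play shares a suffix with a losing word or with a shuffle of two losing words. ∎

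**Theorem 12.** *Fix a concave objective $\Omega$ over $k\geq2$ colours. Assume a polynomial time algorithm which, given a graph, returns the Parikh vector of a losing cycle or reports that there is none. Then one can decide in polynomial time whether Adam has a finite memory winning strategy. If $\Omega$ is cycle determined, this decides the winner of the game.*

*Proof.* The cone $K_\Omega$ is not given, so we approximate it from inside. For a finite set $F\subseteq K_\Omega\cap\mathbb Z^k$, let $K_F$ be the cone it generates.

*Building the automaton for $K_F$ in polynomial time.* By induction on a flag with kernel $V$, the cone $K_F\cap V$ is generated by $F\cap V$. The existence of an extension with prescribed signs on given vectors is therefore decided by linear programming. To express that $\lambda$ is non-zero on $V$, we try $\lambda(e)\ge1$ and $\lambda(e)\le-1$ for each $e$ in a basis of $V$. We list $\Lambda(\beta,b)$ by fixing signs one at a time and discarding infeasible choices. There are polynomially many nodes. As flags have length at most $k$, all forms can be taken rational of polynomial bit size.

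*Solving the game for $K_F$.* If some $\mathcal G[\sigma,v_0]$ avoids $K_F$, then Eve wins $\mathcal G\triangleright\mathcal A_U$ from $(v_0,q_0)$. Conversely, suppose that she wins. Let $\varphi(v)$ be the least state $q$, if any, such that $(v,q)$ is winning, and let $\sigma(v)$ be a winning move at $(v,\varphi(v))$. Each edge $(v,w,v')$ of $\mathcal G[\sigma,v_0]$ satisfies $\varphi(v')\le\delta(\varphi(v),w)\le\varphi(v)+w$. This graph avoids $K_F$ by Lemma 6.

*The algorithm.* Start with $F=\emptyset$ and solve the game for $K_F$. If Eve loses, (a) fails. Otherwise search $\mathcal G[\sigma,v_0]$ for a losing cycle. If there is none, (a) holds. If there is one, add its weight $z$ to $F$ and repeat.

*The number of rounds.* Let $H$ be the subgraph formed by the edges of this cycle, and $Z$ the set of weights of the simple cycles of $H$. The cycle is a circulation which is positive on every edge of $H$. It remains non-negative after subtracting a small multiple of every simple cycle, so $z$ is a positive combination of $Z$. By Carathéodory's theorem, $z$ is also a positive combination of a linearly independent subset $Z'$.

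Every positive combination $z'$ of $Z'$ is a positive combination of $Z$, as we see by writing $z'=(z'-\varepsilon z)+\varepsilon z$ for a small rational $\varepsilon>0$. By Lemma 4, no such $z'$ was in $K_F$ before this round, whereas $z$ is in $K_F$ afterwards. Different rounds thus have different sets $Z'$. These are subsets of $[0,n]^k$ of size at most $k$, so at most $(n+1)^{k^2}$ vectors are added.

Finally, if $\Omega$ is cycle determined, the strategy in (a) is winning. ∎

Concave objectives, also called submixing [GK14], have been studied mainly for their positional determinacy, and we know of no earlier polynomial bound on their separating automata. The closest statement concerns a single mean payoff objective with $k$ distinct weights, for which size $n^k$ suffices [FGO20]. The passage from an ordered set to an automaton in Lemma 6 is taken from that line of work [FGO20, CFGO22].

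Decomposing a graph recursively by separating hyperplanes goes back to the detection of zero cycles [KS88]. In games, hyperplanes were used for multiple mean payoff objectives in [CV17], and our flags are a version of the perfect half spaces used for multiple energy objectives in [JLS15, CJLS17]. The latter paper solves those games in time $(nN)^{O(d^3)}$. These works each concern one particular objective. What is added here is the treatment of arbitrary cones, the reduction from concavity, and a count with the optimal exponent.

## 5 Disjunction of mean payoff with the supremum limit

The objective $\mathtt{Sup}^d_N$ has colours $[-N,N]^d$ and is defined by
$$\mathtt{Sup}^d_N=\Big\{w_1w_2\dots:\ \exists i\in[1,d],\ \limsup_t\frac1t\sum_{s=1}^tw_s(i)\ge0\Big\}.$$
By Subsection 2.3, a graph satisfies it if and only if it avoids the cone $K_-=(\mathbb Q_{<0})^d$.

### 5.1 Separating automata for the supremum limit

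**Theorem 13.** *Let $d\ge2$. For all $n,N\ge1$ there is an $(n,\mathtt{Sup}^d_N)$-separating automaton of size $O_d((nN)^{d^2})$. There is a constant $c_d$ such that, for $n\ge c_d\log(2N)$, every such automaton has size $\Omega_d((nN)^{d^2})$.*

The upper bound is an instance of Theorem 3. For the lower bound we find $\Omega_d((nN)^{d(d-1)})$ hyperplanes which need different components of the automaton, and show that each of them needs $\Omega_d((nN)^d)$ states. We begin with a general observation.

**Lemma 14.** *Let $\mathcal A$ be $(n,\Omega)$-separating, and let $G$ be a strongly connected graph of size at most $n$ which satisfies $\Omega$ and has an edge. There is a component $Q_G$ of $\mathcal A$ such that, whenever $u$ labels a cycle of $G$, some power of $u$ labels a cycle of $Q_G$.*

*Proof.* Take an infinite path of $G$ in which every finite path occurs infinitely often. Its run eventually stays in one component $Q_G$. While reading $u^{|\mathcal A|}$ there, the automaton is twice in the same state at a boundary of a copy of $u$. ∎

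An integer vector is *primitive* if its entries have greatest common divisor 1.

**Lemma 15.** *There is a constant $a_d$ such that, for every integer $r\ge1$, at least $r^{d(d-1)}$ primitive vectors $\lambda$ with positive entries have both of the following properties:*

1. *$\lambda\cdot z\neq0$ for all $z\in\mathbb Z^d$ with $0<\|z\|\le r$;*
2. *$\lambda$ is orthogonal to $d-1$ linearly independent integer vectors of norm at most $a_dr$.*

*Proof.* Let $L=8d\,(6r)^{d-1}$. The number of non-primitive vectors in $[1,L]^d$ is at most $L^d\sum_{p\text{ prime}}p^{-2}<L^d/2$.

A vector $\lambda$ violating property 1 is orthogonal to a primitive $z$ of norm $t\le r$. Fix $z$, and suppose for instance that $|z_d|=t$. Then $\lambda$ is determined by its first $d-1$ entries, which satisfy $\sum_{i<d}z_i\lambda_i\equiv0\pmod t$. As $z$ is primitive, this congruence has $t^{d-2}$ solutions modulo $t$. So at most $t^{d-2}(2L/t)^{d-1}=(2L)^{d-1}/t$ vectors of $[1,L]^d$ are orthogonal to $z$.

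There are at most $2d(3t)^{d-1}$ vectors $z$ of norm $t$. Summing over $t\le r$, at most $2d(6rL)^{d-1}=L^d/4$ vectors violate property 1. This leaves at least $L^d/4\ge r^{d(d-1)}$ primitive vectors.

For each of them, the lattice $\lambda^\perp\cap\mathbb Z^d$ has rank $d-1$, and its covolume is the Euclidean length of $\lambda$, which is $O_d(r^{d-1})$. By Minkowski's second theorem, the product of its $d-1$ successive minima is $O_d(r^{d-1})$. Each minimum exceeds $r$ by property 1, so each is $O_d(r)$. ∎

For non-zero $x\in\mathbb Z^d$, let $\langle x\rangle$ be a word over $[-N,N]^d$ of weight $x$ and length $\lceil\|x\|/N\rceil$.

**Lemma 16.** *Let $r>1$ be a power of $4$ with $(2d\log r)^2\le r$, and let $\lambda$ have property 1. Let $S\subseteq\mathbb Z$ have size at most $r^d/(2\cdot4^d)$. There is a non-empty word $u$ of weight $0$ and length at most $4r/N+4d\log r$ such that $S$ contains no translate of $\{\lambda\cdot\mathrm{wt}(u'):u'\text{ a prefix of }u\}$.*

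*Proof.* Let $J$ be least with $2^J>d\log r$. Then $2^J\le2d\log r$, so $r_j=r/4^j$ is an integer for $j\le J$.

We define sets $S_0=S,S_1,\dots,S_J$. The map $x\mapsto\lambda\cdot x$ is injective on $[1,r_j]^d$, and $S_j$ has $|S_j|^2$ ordered pairs. So for some $x_j\in[1,r_j]^d$ the set
$$S_{j+1}=\{s\in S_j:\ s+\lambda\cdot x_j\in S_j\}$$
has size at most $|S_j|^2/r_j^d$. The numbers $\theta_j=4^d|S_j|/r_j^d$ satisfy $\theta_0\le1/2$ and $\theta_{j+1}\le\theta_j^2$. Hence $|S_J|\le r^d\,2^{-2^J}<1$. This means that no translate of
$$\Big\{\lambda\cdot\sum_{j\in I}x_j:\ I\subseteq[0,J-1]\Big\}$$
lies in $S$.

Let $y_J$ be the empty word and $y_j=y_{j+1}\,\langle x_j\rangle\,y_{j+1}\,\langle-x_j\rangle$. The word $u=y_0$ has weight $0$, and every sum $\sum_{j\in I}x_j$ is the weight of one of its prefixes. Its length is at most $\sum_{j<J}2^{j+1}(r_j/N+1)\le4r/N+4d\log r$. ∎

We can now prove the lower bound of Theorem 13. Let $r$ be the largest power of 4 not exceeding $nN/(8+4da_d)$. If $c_d$ is large enough, then $r$ meets the conditions of Lemma 16 and
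$$(4+2da_d)\,r/N+4d\log r+2d\le n.\tag{4}$$

Let $\mathcal A$ be $(n,\mathtt{Sup}^d_N)$-separating, so that it avoids $K_-$. By Lemmas 4 and 5, we can fix for each component $Q$ a non-zero form $\mu_Q$ which is non-negative on the cycles of $Q$ and non-positive on $K_-$. For $\lambda$ given by Lemma 15, say that $Q$ *has direction* $\lambda$ if $\mu_Q$ is a positive multiple of $x\mapsto\lambda\cdot x$. Each component has at most one direction.

For a state $q$ in a component of direction $\lambda$, let $h(q)$ be the minimum of $\lambda\cdot\mathrm{wt}(\pi)$ over the paths $\pi$ of that component ending in $q$. Every transition $(q,w,q')$ inside the component satisfies
$$h(q')\le h(q)+\lambda\cdot w.\tag{5}$$
Let $S_\lambda$ be the set of values of $h$ on all components of direction $\lambda$.

Suppose that $|S_\lambda|\le r^d/(2\cdot4^d)$. Take the word $u$ of Lemma 16 and the vectors $z_1,\dots,z_{d-1}$ of property 2. Let $G$ consist of cycles labelled $u$, $\langle z_i\rangle$, and $\langle-z_i\rangle$, sharing one vertex. Its size is at most $n$ by (4). The weights of its cycles are orthogonal to the positive vector $\lambda$, so it avoids $K_-$.

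Consider the component $Q_G$ of Lemma 14. Its form is non-negative on both $z_i$ and $-z_i$ for every $i$, so it is a multiple of $\lambda$. The multiple is positive because the form is non-zero and non-positive on $K_-$. Thus $Q_G$ has direction $\lambda$. It contains a cycle labelled by a power of $u$. This cycle has weight $0$, so (5) is an equality all along it. The values of $h$ along the first copy of $u$ then form a translate forbidden by Lemma 16, a contradiction.

Consequently $|\mathcal A|\ge\sum_\lambda|S_\lambda|\ge r^{d^2}/(2\cdot4^d)=\Omega_d((nN)^{d^2})$. ∎

**Corollary 17.** *For every $k\ge3$, some cycle determined concave objective over $k$ colours requires separating automata of size $\Omega_k(n^{(k-1)^2})$.*

*Proof.* Let $d=k-1$, and restrict $\mathtt{Sup}^d_1$ to the $d$ unit vectors and the vector $(-1,\dots,-1)$. Each $w\in[-1,1]^d$ is the weight of a non-empty word $\hat w$ of length at most $2d+1$ over these colours.

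In a graph over $[-1,1]^d$, replace each edge labelled $w$ by a path labelled $\hat w$, letting edges with the same source and label share their intermediate vertices. This preserves the weights of cycles and multiplies the size by at most $D=1+2d\,3^d$. An automaton separating the restricted objective for size $n$ therefore gives an $(\lfloor n/D\rfloor,\mathtt{Sup}^d_1)$-separating automaton with the same states, which processes $w$ by reading $\hat w$. Theorem 13 concludes. ∎

### 5.2 The complexity of solving these games using separating automata

Games with objective $\mathtt{Sup}^d_N$ are usually described through the conjunction that Adam has to achieve. They are NP-complete when $d$ is part of the input [VCD+15]. Chatterjee and Velner [CV17] solve them in time $O(n^2mdN\,(dnN)^{d^2+2d+1})$. The separating automata of [AFG+21] and [CFGO22] cover only the infimum limit.

Theorem 13 reduces these games to safety games with $O_d(m(nN)^{d^2})$ edges, using automata of optimal size in the stated range. It does not bound the running time of other algorithms. Indeed, single mean payoff games are now solvable in polynomial time by methods which do not use automata (see [Com26] and the work of OpenAI cited there).

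For $d=1$, the lower bound $N^{1-1/n}$ of [FGO20] already uses cycles of weight zero to force translates of a pattern into the set of states. Lemma 16 obtains the dependence on $n$ as well, by choosing the pattern at geometrically decreasing scales. Its repeated intersections are those of Szemerédi's cube lemma [Sze69], with rare differences in place of popular ones. Hyperplanes spanned by short integer vectors were counted in [BHPT01]. We gave a direct proof of Lemma 15 because we also need property 1.

## 6 Objectives without small separating automata

We show that both assumptions of Theorem 9 are needed.

### 6.1 Concavity without cycle determination

**Theorem 18.** *There is a concave objective $W$ over four colours such that $(n,W)$-separating automata have size $2^{\Omega(n^{1/3})}$ and solving games with objective $W$ is NP-hard.*

The colours are $a,b,c,\#$. For $j\ge1$ let $e_j=a\,b^j\,c^{j^2}$. The Parikh vectors of these words lie on a parabola, so none is a non-negative combination of the others. We call the integers $2i-1$ and $2i$ *opposite*. A *generator* is a word
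$$y_1\,e_{p_1}^{2m}\ y_2\,e_{p_2}^{4m}\ y_3\,e_{p_3}^{8m}\cdots$$
where $m\ge1$, the sequence $p_1,p_2,\dots$ alternates between two opposite integers, and the $y_i$ are arbitrary words of bounded length. The displayed powers are its *blocks*.

The losing words of $W$ are those which share a suffix with a shuffle of one or more generators. This is prefix independent. A shuffle of two losing words becomes a shuffle of generators after changing a finite prefix, so $W$ is concave.

Let $S$ be a finite set of positive integers. An *$S$-word* is an infinite word in which every non-empty factor without $\#$ is a factor of $e_q^\omega$ for some $q\in S$.

**Lemma 19.** *If $S$ contains no two opposite integers, every $S$-word is in $W$.*

*Proof.* Otherwise, some shuffle $w$ of generators $g_1,\dots,g_s$ is an $S$-word after its first $t_0$ letters. Consider the prefix of $w$ of length $t$, for large $t$. The constants below do not depend on $t$.

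Mark the first $t_0$ positions, the positions coming from the words $y_i$, and the first position of each block. Block lengths grow geometrically, so the prefix has $O(\log t)$ marks.

Some generator contributes at least $t/s$ letters to the prefix. One of its two opposite integers, say $p$, is not in $S$. The blocks for $p$ are every other block, so the prefix contains a whole such block of length $\Omega(t)$. Hence some factor $x$ without marks contains $\Omega(t/\log t)$ letters of that block.

The factor $x$ contains no $\#$, so it is a factor of $e_q^\omega$ for some $q\in S$. For a word $u$, set
$$\mu(u)=q^2|u|_a-2q|u|_b+|u|_c,$$
so that $\mu(e_j)=(j-q)^2$. Since $\mu(e_q)=0$, we have $\mu(x)=O(1)$.

On the other hand, the letters of $x$ coming from each generator form a factor of a single block. Each generator therefore contributes at least $-O(1)$ to $\mu(x)$. The chosen one contributes $\Omega(t/\log t)$, because $p\ne q$. This is a contradiction. ∎

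We can now prove Theorem 18. Let $S\subseteq[1,2M]$ contain exactly one integer of each opposite pair. The graph $H_S$ has disjoint cycles labelled $e_q$ for $q\in S$, and a central vertex joined to the start of each cycle by $\#$-edges in both directions. It has size $O(M^3)$, so we can take $M=\Omega(n^{1/3})$. It satisfies $W$ by Lemma 19.

In an $(n,W)$-separating automaton, Lemma 14 associates a component with each $H_S$. If two different sets had the same component, it would contain cycles labelled $e_p^m$ and $e_{p'}^m$ for some $m$ and some opposite $p,p'$. Moving between these cycles along fixed paths would produce a path labelled by a generator, which is impossible. So there are at least $2^M$ components.

For hardness we follow the usual reduction from satisfiability, as in [VCD+15]. Number the literals of a formula in conjunctive normal form so that complementary literals are opposite. From a central vertex Adam picks a clause, and Eve picks a literal $q$ in it. Adam then repeats a cycle labelled $e_q$ as often as he likes, and may return to the centre. All edges outside these cycles are labelled $\#$.

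If the formula is satisfiable, Eve picks true literals and wins by Lemma 19. Conversely, if she wins, she has a positional winning strategy by Theorem 1. It cannot select two opposite literals, since Adam could then produce a generator. The selected literals therefore satisfy the formula. ∎

### 6.2 Cycle determination without concavity

**Proposition 20.** *Some prefix independent, positionally determined, and cycle determined objective over four colours requires separating automata of size $2^{\Omega(n)}$.*

*Proof.* The colours are the maps $x\mapsto x+1$, $x-1$, $2x$, and $x/2$. The group they generate is totally ordered by comparing values at large $x$, and this order is invariant under composition on both sides. Declare a word losing if the sequence of products of its prefixes has an infinite decreasing subsequence. Over any such ordered group, this condition and its complement are prefix independent and positionally determined [Koz22]. On a losing path, two terms of the subsequence occur at the same vertex and delimit a losing cycle. So the objective is cycle determined.

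For $1\le|i|\le2^m$, the translation by $i$ is the product of a word $t_i$ of length $O(m)$. A single cycle labelled $t_it_{-i}$ satisfies the objective, and has size at most $n$ for a suitable $m=\Omega(n)$.

Given a separating automaton with states $Q$, draw an edge of weight $i$ from $q$ to $q'$ whenever $t_i$ leads from $q$ to $q'$. This graph has no negative cycle, so there is a function $h$ on $Q$ with $h(q')\le h(q)+i$ on each such edge. Since $(t_it_{-i})^\omega$ is accepted, some edge of weight $i$ lies on a cycle of weight zero, and on that edge $h(q')-h(q)=i$. Hence $|Q|^2\ge2^m$. ∎

## Conclusions

For cycle determined objectives over a fixed set of colours, concavity gives separating automata of polynomial size. One construction covers all finite disjunctions of parity objectives and mean payoff objectives with the supremum limit. For a fixed number $d\ge2$ of mean payoff objectives it is optimal up to a constant factor, once $n\ge c_d\log(2N)$.

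Two gaps remain. In terms of the number $k\geq3$ of colours, the worst exponent is only located between $(k-1)^2$ and $k^2$. The lower bound of Theorem 13 also leaves open the range in which $n$ is small compared with $\log N$.
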